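# A Short Proof of Robust Shrinkage for Set Cover Prior via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set cover prior of Liu, Zhang and Caetano carries the horseshoe prior over to overlapped groups of variables. Its main theoretical guarantee is robust shrinkage: for any group structure, the gap between an observation and its posterior mean vanishes as the observation grows. The original proof is modeled on that for the scalar horseshoe, which rests on asymptotics of special functions. In this paper we prove the theorem with one application of Jensen's inequality and a lower bound on the prior probability of one box. No derivative or asymptotic expansion is needed, and the pattern of overlap never enters. The same argument covers all shape parameters and gives a non-asymptotic bound.

## 1 Introduction

A sparse prior should pull small observations towards zero while leaving large ones nearly intact. The second requirement is called robust shrinkage, and it is a well-known strength of the horseshoe prior [1]. For variables organized in overlapped groups, Liu, Zhang and Caetano [2] proposed the set cover prior (SCP). Their Theorem 1 states that its horseshoe version has robust shrinkage under every group structure.

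Results of this kind are usually proved by writing the amount of shrinkage as a logarithmic derivative of the marginal likelihood, and then estimating the numerator and the denominator. In [1], both are expressed by confluent hypergeometric functions of two variables and expanded at infinity. The same method handles a single group [3]. The proof sketched in [2] also starts from the derivative identity and continues by analogy with [1, Theorem 3], with details deferred to a technical report [4].¹

Another line of work replaces special functions by regular variation, for scalar priors [5, 6] or spherically symmetric ones [7]. For scalar priors one can also split the posterior integrals and bound the pieces, using the form of the mixing density [8–10].

However, these techniques start from a good description of the tail of the prior, and SCP does not come with one. Given the other observations, the mixing density of a variable is an integral over all group variables. These are coupled by maxima and reweighted by the likelihood of the other coordinates.

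We avoid this integral altogether. After recalling the model in Section 2, we show in Section 3 that shrinkage is controlled by the *logarithm* of the marginal likelihood. A crude lower bound on that likelihood therefore suffices, and one is obtained by making all groups relevant at once. This completes the proof. Section 4 gives two by-products, neither of which is needed for the theorem.

Note that both steps adapt familiar ideas. The use of Jensen's inequality follows Jiang and Zhang [11, Lemma A.1], who showed that a location mixture $f$ of unit-variance normals satisfies $(f'/f)^2 \le -\log(2\pi f^2)$. Their bound diverges in the tail, so it cannot give robust shrinkage. We apply the device to the latent variance instead of the latent mean, which yields a bound that vanishes. Bounding a marginal likelihood from below by the prior mass of a convenient set is standard in Bayesian asymptotics [*e.g.*, 12].

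¹ Our description of the original proof relies on the sketch in [2]. We have not had access to [4].

## 2 Preliminaries on Set Cover Prior

Let $\mathcal{G}$ be a family of $m$ groups $g \subseteq \{1,\dots,p\}$. They may overlap arbitrarily, and each variable lies in at least one group, as the definition of the prior requires. Write $\mathrm{Ga}(b,d)$ for the gamma distribution with density $d^b u^{b-1}e^{-du}/\Gamma(b)$. For $a,b,d>0$, the model of [2, Eq. (14) and Section 4] is

$$u_g \sim \mathrm{Ga}(b,d), \qquad z_j|\mathbf{u} \sim \mathrm{Ga}(a,\lambda_j), \quad \text{where } \lambda_j = \max_{g:j\in g} u_g, \tag{1}$$

$$\beta_j|\mathbf{z} \sim \mathcal{N}(0,z_j), \qquad y_j|\boldsymbol{\beta} \sim \mathcal{N}(\beta_j,1). \tag{2}$$

The draws in each layer are independent given the preceding layers. The horseshoe case is $a=b=1/2$. A constant factor $\sigma_0^2$ in the variance of $\beta_j$ would only change $d$ into $\sigma_0^2 d$, so we omit it.

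Define the shrinkage coefficient $\kappa_j = 1/(1+z_j) \in (0,1)$. Given $\mathbf{z}$, the pairs $(\beta_j,y_j)$ are independent centered Gaussians, with $\mathrm{Var}(y_j|\mathbf{z}) = 1/\kappa_j$ and $\mathbb{E}[\beta_j|\mathbf{z},\mathbf{y}] = (1-\kappa_j)y_j$. Averaging over $\mathbf{z}$ gives

$$y_i - \mathbb{E}[\beta_i|\mathbf{y}] = y_i\,\mathbb{E}[\kappa_i|\mathbf{y}]. \tag{3}$$

Up to the factor $(2\pi)^{-p/2}$, the likelihood of $\mathbf{z}$ and the marginal likelihood are

$$L(\mathbf{z}) = \prod_j \sqrt{\kappa_j}\, e^{-\kappa_j y_j^2/2}, \quad \text{and} \quad F(\mathbf{y}) = \mathbb{E}[L(\mathbf{z})] > 0. \tag{4}$$

Here and below, $\mathbb{E}$ and $\Pr$ without conditioning refer to the prior, with $\mathbf{y}$ held fixed. Bayes' rule reads $\mathbb{E}[h(\mathbf{z})|\mathbf{y}] = \mathbb{E}[h(\mathbf{z})L(\mathbf{z})]/F(\mathbf{y})$.

## 3 Robust Shrinkage with Overlapped Groups

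By (3), we need to show that the posterior mean of $\kappa_i$ is $o(1/|y_i|)$. The key is to average $e^{\kappa_i y_i^2/2}$ instead of $\kappa_i$, because it cancels a factor of the likelihood. The case $a=b=1/2$ of the following statement contains [2, Theorem 1].

**Theorem 1.** *Consider the model* (1)–(2) *with any $a,b,d>0$ and any group structure. There is a constant $C$, depending only on $a,b,d,p,m$, such that whenever $y_i \ne 0$,*

$$\bigl|y_i - \mathbb{E}[\beta_i|\mathbf{y}]\bigr| \;\le\; \frac{C + (p+2bm)\log(1+\|\mathbf{y}\|_2^2)}{|y_i|}. \tag{5}$$

*In particular, $y_i - \mathbb{E}[\beta_i|\mathbf{y}] \to 0$ as $|y_i|\to\infty$ with $\{y_j : j\ne i\}$ fixed.*

*Proof.* By (4), $e^{\kappa_i y_i^2/2}L(\mathbf{z})$ is a product of numbers in $(0,1]$. So Jensen's inequality and Bayes' rule give

$$\exp\Bigl(\tfrac12 y_i^2\,\mathbb{E}[\kappa_i|\mathbf{y}]\Bigr) \le \mathbb{E}\bigl[e^{\kappa_i y_i^2/2}\big|\mathbf{y}\bigr] = \frac{\mathbb{E}\bigl[e^{\kappa_i y_i^2/2}L(\mathbf{z})\bigr]}{F(\mathbf{y})} \le \frac{1}{F(\mathbf{y})}.$$

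Taking logarithms and using (3),

$$\bigl|y_i - \mathbb{E}[\beta_i|\mathbf{y}]\bigr| \le \frac{2}{|y_i|}\log\frac{1}{F(\mathbf{y})}. \tag{6}$$

It remains to bound $F$ from below. By (1), the variables $\xi_j := \lambda_j z_j$ are *i.i.d.* $\mathrm{Ga}(a,1)$ and independent of $\mathbf{u}$. Let $t = 1+\|\mathbf{y}\|_2^2$, and consider the box

$$A = \{\,1/t \le u_g \le 2/t \text{ for all } g, \ \text{ and } \ 2 \le \xi_j \le 3 \text{ for all } j\,\}.$$

On $A$, every $\lambda_j$ lies in $[1/t,2/t]$, so every $z_j$ lies in $[t,3t]$. Hence $1/(4t) \le \kappa_j \le 1/t$, and

$$L(\mathbf{z}) \ge (4t)^{-p/2}e^{-1/2}. \tag{7}$$

Moreover, substituting $v = tu_g$ and using $t \ge 1$,

$$\Pr(1/t \le u_g \le 2/t) = t^{-b}\,\frac{d^b}{\Gamma(b)}\int_1^2 v^{b-1}e^{-dv/t}\,\mathrm{d}v \;\ge\; t^{-b}\Pr(1\le u_g\le 2).$$

The conditions on $\xi_j$ have a positive probability that does not involve $t$. By independence, there is thus a constant $c=c(a,b,d,p,m)>0$ such that

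$$F(\mathbf{y}) \ge (4t)^{-p/2}e^{-1/2}\Pr(A) \ge c\,t^{-p/2-bm}. \tag{8}$$

Plugging (8) into (6) gives (5) with $C = 2\log(1/c)$. □

The group structure was used only once, to say that a maximum of numbers in an interval stays in that interval. So the theorem holds unchanged when the $\max$ in (1) is replaced by $\min$, a variant suggested in [2], or by a weighted average. The other observations also need not be fixed, since the bound (5) vanishes whenever $|y_i|\to\infty$ and $\log\|\mathbf{y}\|_2 = o(|y_i|)$.

## 4 Further Analysis of Shrinkage Profile

We next show that the logarithm in (5) can be removed in the limit, and that the argument also applies to the Markov random field (MRF) prior with which SCP was compared in [2].

### 4.1 Rate of Decay

For the scalar horseshoe, the amount of shrinkage is asymptotic to $2/y_i$ [3, Result 3]. A bound of this order for SCP follows from (8) by rescaling all groups together.

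**Proposition 1.** *In the setting of Theorem 1, with $\{y_j : j\neq i\}$ fixed,*

$$\limsup_{y_i\to\infty}\; y_i\bigl(y_i - \mathbb{E}[\beta_i|\mathbf{y}]\bigr) \le p+2bm. \tag{9}$$

*Proof.* Let $s\ge1$. Since $z_j=\xi_j/\lambda_j$, multiplying $\mathbf{z}$ by $s$ amounts to replacing each $u_g$ by $u_g/s \sim \mathrm{Ga}(b,sd)$. This density is at most $s^b$ times that of $\mathrm{Ga}(b,d)$. Therefore

$$\mathbb{E}[L(s\mathbf{z})] \le s^{bm}\,\mathbb{E}[L(\mathbf{z})],$$

with equality at $s=1$. For fixed $\mathbf{y}$, the derivative of $L(s\mathbf{z})$ in $s$ is bounded uniformly over $\mathbf{z}$ and $s\ge1$, so we may differentiate under the expectation. Comparing right derivatives at $s=1$ and dividing by $F(\mathbf{y})$ gives

$$\tfrac12\sum_j \mathbb{E}\bigl[(y_j^2\kappa_j-1)(1-\kappa_j)\big|\mathbf{y}\bigr] \le bm.$$

As $0<\kappa_j<1$ for all $j$, this implies

$$y_i^2\,\mathbb{E}[\kappa_i|\mathbf{y}] \le p+2bm+y_i^2\,\mathbb{E}[\kappa_i^2|\mathbf{y}].$$

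Where $\kappa_i > y_i^{-3/2}$, we have $L(\mathbf{z}) \le e^{-\sqrt{y_i}/2}$. Splitting at this threshold bounds the last term by $y_i^{-1} + y_i^2e^{-\sqrt{y_i}/2}/F(\mathbf{y})$, which tends to 0 by (8). Now apply (3). □

When $p=m=1$ and $a=b=1/2$, the right-hand side of (9) is 2, so the bound is attained in that case.

### 4.2 MRF Prior

Inequality (6) makes no use of (1), and holds for every proper prior on $\mathbf{z}$. Given an edge set $E$ and $\alpha \ge 0$, consider the prior density

$$q(\mathbf{z}) \propto \prod_j z_j^{-1/2}(1+z_j/d)^{-1}\cdot\exp\Bigl(-\alpha\sum_{(j,k)\in E}(z_j-z_k)^2\Bigr). \tag{10}$$

It is proper because the horseshoe factors are integrable and the exponential is at most 1. The MRF prior in [2, Section 4] is the case of a path on three variables.

**Proposition 2.** *Under* (10) *and* (2), *$y_i - \mathbb{E}[\beta_i|\mathbf{y}] \to 0$ as $|y_i|\to\infty$ with $\{y_j : j\ne i\}$ fixed.*

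*Proof.* Let $t=1+\|\mathbf{y}\|_2^2$ again. On the unit cube $[t,t+1]^p$, the exponential in (10) is at least $e^{-\alpha|E|}$, so $q(\mathbf{z}) \ge c_1t^{-3p/2}$. The cube lies in $[t,3t]^p$, so (7) holds on it. Hence $F(\mathbf{y}) \ge c_2t^{-2p}$, where $c_1,c_2>0$ do not depend on $\mathbf{y}$. The claim follows from (6). □

Based on a plot and an informal argument, [2, Section 4.3] reports that shrinkage under the MRF prior does not diminish for large responses. Proposition 2 shows that this can describe only a bounded range of $y_i$. A neighbor with a fixed observation does resist a large variance, but the cost is polynomial in $y_i$, and only its logarithm enters (6).

## 5 Conclusion and Discussion

We proved robust shrinkage of the set cover prior for all group structures, using Jensen's inequality and the prior mass of a single box. The argument applies to any Gaussian scale mixture of the form (2) whose marginal likelihood has a polynomial lower bound, however its variances depend on each other. Its price is that the constants count all variables and groups, including those far from variable $i$. It would be interesting to replace them by local quantities, and to treat design matrices other than the identity.
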